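# On the Strength of Pure Equilibria in Facility Location Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unweighted Facility Location games with fairly shared opening costs have pure Nash equilibria. Hansen and Telelis showed that they also have $e$-approximate strong equilibria. We ask whether one profile can be stable in both senses. On general networks it cannot: there are games with $n$ unweighted agents whose only pure equilibrium admits a coalition in which every member improves by a factor $\ln n-O(\ln\ln n)$. This matches the harmonic upper bound up to the lower-order term. If single agents may gain a factor $1+\epsilon$, where $0<\epsilon\le1$, the best guarantee against coalitions is $\Theta(\min\{\ln n,1/\epsilon\})$. On metric networks the answer is positive. Every unweighted metric game has an exact pure equilibrium that is a $1.772$-approximate strong equilibrium, and no factor below $3/2$ can be guaranteed. Metric games with arbitrary positive weights also have $1.772$-approximate strong equilibria, improving on $e$.

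## 1 Introduction

In a Facility Location game each agent selects a node of a network, pays for its connection to that node, and shares the node's opening cost with the other agents who select it. Hansen and Telelis [11] study two notions of stability for this game. A pure Nash equilibrium resists deviations of single agents, and one exists whenever the agents are unweighted. An $\alpha$-approximate strong equilibrium resists coalitions in which every member gains a factor above $\alpha$, and they prove that one exists for $\alpha=e$.

These statements concern different profiles. In an $e$-approximate strong equilibrium an agent may be able to halve its cost by acting alone. A large tolerance is reasonable for coalitions, which are hard to organize, but much less so for an agent who needs nobody's consent. We therefore ask:

*How strong is the strongest pure Nash equilibrium? How much individual stability must be given up to obtain a constant guarantee against coalitions?*

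**Summary of Results.** For unweighted agents on general networks we answer both questions, the first up to a lower-order term and the second up to constant factors.

- Some pure equilibrium is always $H(n)$-approximately strong, where $H(n)$ is the harmonic number. The factor $\ln n-3\ln\ln n-O(1)$ can be unavoidable (Section 4).
- For $0<\epsilon\le1$, some $(1+\epsilon)$-approximate pure equilibrium is always $(8/\epsilon)$-approximately strong (Section 4). The smaller of $H(n)$ and $8/\epsilon$ is optimal up to a constant factor (Section 5).

The triangle inequality removes the conflict (Section 6). For unweighted metric games, the best factor guaranteed at an exact pure equilibrium lies between $3/2$ and $1.772$; we do not determine its value. The guarantee of $1.772$ against coalitions extends to weighted agents, without the claim of an exact pure equilibrium. Our upper bounds are existence results and do not come with efficient algorithms.

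| Additional requirement | Metric | Non-metric |
|---|---|---|
| Exact pure equilibrium (unweighted) | $\in[1.5,\,1.772]$ | $(1+o(1))\ln n$ |
| $(1+\epsilon)$-approximate pure equilibrium (unweighted) | $\le1.772$ | $\Theta(\min\{\ln n,1/\epsilon\})$ |
| None (weighted) | $\le1.772$ | $\le e$ [11] |

*Table 1: The best factor that can be guaranteed against coalitions.*

## 2 Related Work

Strong equilibria are due to Aumann [3]. Anshelevich et al. [2] analyzed network design with fair cost sharing through Rosenthal's potential [16], and Epstein, Feldman and Mansour [6] studied strong equilibria in that model. Albers [1] proved that unweighted games have $H(n)$-approximate strong equilibria. Our $H(n)$ upper bound is this potential argument and is not new. What is new is that it is asymptotically tight for pure equilibria, even in a class where the factor $e$ is otherwise available.

Feldman and Tamir [7] measured the coalitional stability of pure equilibria in scheduling on identical machines. Chen, Li and Zhang [4] obtained the tight factor $5/4$ there. Those bounds concern the weakest pure equilibrium, whereas we study the strongest.

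Several of our tools have precedents. Christodoulou, Koutsoupias and Spirakis [5] modify Rosenthal's potential to select approximate equilibria. Gupta and Levin [9] use power potentials for dynamic covering. Our lower bounds combine the harmonic example of [2] with threshold cascades in the style of Granovetter [8]. The caps in Section 6 resemble the radii of Mettu and Plaxton [14].

**Facility Location Games.** The closest work is [11]. To our knowledge, its factor $e$ was the best existence bound even for unweighted metric games. Its metric example without strong equilibria exhibits a gain of $9/8$. A footnote there withdraws an earlier claim of $2.36$-approximate strong equilibria; Theorem 4 shows that on metric networks such equilibria do exist. The expression defining our constant has the same form as the one in the Price of Stability analysis of [11], where a value near $1.77$ was observed experimentally.

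Later papers treat convergence and social cost [12] and agents with several terminals [15]. Other sharing rules are studied in [10, 13].

## 3 Definitions and Preliminaries

A network has a finite node set $V$, symmetric distances $d\ge0$, and opening costs $\beta_v\ge0$. It is *metric* if $d$ satisfies the triangle inequality. Each of $n$ agents resides at a node and has a weight $w_i>0$. The game is *unweighted* if all weights equal $1$. We write $d(i,v)$ for the distance from agent $i$'s node to $v$, and $W(S)$ for the total weight of a set $S$ of agents.

In a profile $s$, agent $i$ uses a location $s_i\in V$. With $W_s(v)$ denoting the total weight using $v$, its cost is
$$c_i(s)=w_i\Bigl(d(i,s_i)+\frac{\beta_{s_i}}{W_s(s_i)}\Bigr).$$
We call $\beta_v/W_s(v)$ the *share* at $v$.

**Definition 1.** Let $\gamma,\alpha\ge1$. A profile is a *$\gamma$-equilibrium* if no agent can lower its cost by a factor greater than $\gamma$ by moving alone. It is *$\alpha$-strong* if no coalition can deviate so that each member lowers its cost by a factor greater than $\alpha$. A profile with both properties is a *$(\gamma,\alpha)$-equilibrium*.

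Let $\alpha(n,\epsilon)$ be the infimum of those $\alpha\ge1$ for which every unweighted game with at most $n$ agents has a $(1+\epsilon,\alpha)$-equilibrium.

**Lemma 1.** *If $s$ is not $\alpha$-strong, there are a node $v$ and a non-empty set $S$ of agents not using $v$ such that*
$$c_i(s)>\alpha w_i\Bigl(d(i,v)+\frac{\beta_v}{W_s(v)+W(S)}\Bigr)\qquad\text{for all }i\in S.$$

*Proof.* In a violating deviation, some agent moves to a new node $v$. Let $S$ consist of all agents who move to $v$. The weight at $v$ afterwards is at most $W_s(v)+W(S)$. ∎

**Options and Cascades.** In our lower bounds each agent has one or two designated locations, its *options*. An agent's *quote* at a location is what it would pay there with all other agents fixed. A statement holds *always* if it holds in every profile in which all agents use options.

A *cascade* is a location $x$, with opening cost $c>0$, that is an option for exactly the following unweighted agents:

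- $M$ *residents*, who have no other option;
- $D$ *drivers* and $P$ *passengers*;
- *followers* $1,\dots,m$, at a common distance $\lambda$ from $x$, each with one other option.

For a given $\gamma$, we require that follower $r$'s quote at its other option always lies in the open interval
$$\left(\gamma\Bigl(\lambda+\frac{c}{M+D+r}\Bigr),\ \frac1\gamma\Bigl(\lambda+\frac{c}{M+P+r}\Bigr)\right).$$
We call this interval its *window*.

**Lemma 2.** *Consider a $\gamma$-equilibrium in which all agents use options. If all drivers of a cascade use it, then all its followers do. If no driver uses it, then no follower does.*

*Proof.* Suppose that all drivers use $x$, and let $r$ be the first follower who does not. Its quote at $x$ is at most $\lambda+c/(M+D+r)$, so it gains a factor above $\gamma$ by joining.

Suppose that no driver uses $x$, and let $r$ be the last follower who does. It pays at least $\lambda+c/(M+P+r)$, so it gains a factor above $\gamma$ by leaving. ∎

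## 4 Unweighted Facility Location: The Strength of Pure Equilibria

We apply Rosenthal's potential after raising connection costs and shares, separately, to a power $a\in(0,1]$:
$$\Phi_a(s)=\sum_i d(i,s_i)^a+\sum_{v}\sum_{r=1}^{W_s(v)}\Bigl(\frac{\beta_v}{r}\Bigr)^a .$$
For $a$ slightly below $1$, this barely distorts individual preferences, but it replaces the harmonic loss by a constant.

**Lemma 3.** *In an unweighted game, every minimizer of $\Phi_a$ is a $(\gamma,\gamma K^{1/a})$-equilibrium, where*
$$\gamma=2^{(1-a)/a},\qquad K=\max_{1\le m\le n}\frac1m\sum_{r=1}^m\Bigl(\frac mr\Bigr)^a .$$

*Proof.* Let $s$ be a minimizer and let $S$ be a set of $m\ge1$ agents not using $v$. Put $\sigma=\beta_v/(W_s(v)+m)$.

Remove the agents of $S$ one at a time. Removing $i$ lowers the potential by at least
$$d(i,s_i)^a+\bigl(\beta_{s_i}/W_s(s_i)\bigr)^a\ge c_i(s)^a.$$
Now insert them at $v$. Since $\beta_v/(W_s(v)+r)\le\sigma m/r$ for $r\le m$, minimality gives
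$$\sum_{i\in S}c_i(s)^a\le\sum_{i\in S}d(i,v)^a+\sigma^a\sum_{r=1}^m\Bigl(\frac mr\Bigr)^a\le K\,2^{1-a}\sum_{i\in S}\bigl(d(i,v)+\sigma\bigr)^a .$$
The last step uses $K\ge1$ and $x^a+y^a\le2^{1-a}(x+y)^a$. By Lemma 1, $s$ is $\gamma K^{1/a}$-strong. For $m=1$ the factor $K$ can be omitted, so $s$ is a $\gamma$-equilibrium. ∎

**Theorem 1.** *Every unweighted game has a $(1,H(n))$-equilibrium. For every $0<\epsilon\le1$, it also has a $(1+\epsilon,8/\epsilon)$-equilibrium.*

*Proof.* Taking $a=1$ gives the first claim. For the second, put $t=\log_2(1+\epsilon)\in[\epsilon,1]$ and $a=1/(1+t)$. Then $\gamma=1+\epsilon$, and comparison with an integral gives $K\le1/(1-a)=1+1/t$. Therefore
$$\gamma K^{1/a}\le(1+\epsilon)(1+1/t)^t(1+1/t)\le2\cdot2\cdot\frac2\epsilon .\qquad∎$$

### 4.1 A Lower Bound for Exact Equilibria

**Theorem 2.** *As $n\to\infty$,*
$$\ln n-3\ln\ln n-O(1)\le\alpha(n,0)\le H(n).$$
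*The lower bound holds for unweighted games with a unique pure Nash equilibrium.*

We first describe the plan. Suppose that $J$ agents can share a location $v$ of cost $B$, and that agent $j$ tolerates a share just below $B/j$. Then $v$ is unused in equilibrium, although these agents together would pay about $B\ln J$ for it. This alone produces no blocking coalition, because their willingness to pay is too unevenly distributed.

We use cascades to spread that willingness evenly over a second group of agents. This group is offered a low price elsewhere when the first $J$ agents use $v$, and pays a high price when they do not.

In this subsection and in Section 5, we specify only the options and their distances. Every agent resides at a node of its own. The opening costs of these nodes and all other distances are so large that, for $\gamma\le2$, all agents use options in every $\gamma$-equilibrium. Residents and followers are at distance $0$ from their cascade.

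The construction has a distinguished location $h$, the *hub*, whose quoted share always lies in $[0,1]$.

**Definition 2.** A *$\gamma$-relay* is a set of locations and agents, including one *input* agent and some *output* agents. The input has one option inside the relay and one outside. Each output has one option inside and the hub as its other option, at a distance prescribed by the relay. Its remaining agents have all their options inside, and no other agent has an option inside.

We require two properties in every $\gamma$-equilibrium. If the input uses its inside option, no output uses $h$. Otherwise, every output uses $h$.

The relay has *range* $[p,q]$ if the input's inside quote always lies in $[p,q]$.

Take $J$ disjoint relays, with ranges $[p_j,q_j]$ and $D$ outputs in total. Complete them to a game as follows.

- A location $v$ has opening cost $B$.
- The input of relay $j$, called *sentinel* $j$, has $v$ as its outside option, at distance $\ell_j\ge0$.
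- There are $k\ge1$ *members*, whose options are $v$ and $h$, both at distance $0$.
- The hub is a cascade with opening cost $M$ and $M\ge1$ residents. Its drivers are the $D$ outputs, and its passengers are the members.
- The hub has $m$ followers. Each has a private location at distance $0$ whose opening cost lies in its window.

The residents keep the share at $h$ at most $1$. We impose three conditions:
$$\gamma(\ell_j+\gamma)\le p_j\quad\text{and}\quad\gamma q_j<\ell_j+B/j\qquad(1\le j\le J),\tag{1}$$
$$\gamma^2(M+k+m)<M+D+m,\tag{2}$$
$$\frac{\gamma M}{M+m}\le\frac{B}{J+k}.\tag{3}$$
Condition (2) remains true when $m$ is replaced by any $r\le m$. Hence the hub's windows are non-empty.

**Lemma 4.** *Under (1)–(3), in every $\gamma$-equilibrium $v$ is unused and only the residents and members use $h$. By moving together to $v$, the members each improve by the factor*
$$\frac kB\cdot\frac{M}{M+k}.$$

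*Proof.* Suppose that a member uses $v$. Its quote at $h$ is below $1$, so the share at $v$ is below $\gamma$. A sentinel $j$ not using $v$ would have a quote below $\ell_j+\gamma$ there, while paying at least $p_j$. By (1), all sentinels therefore use $v$.

Consequently all outputs use $h$, and by Lemma 2 so do all its followers. The member's quote at $h$ is then below $M/(M+m)$, while it pays at least $B/(J+k)$. By (3), it gains a factor above $\gamma$ by moving. This contradiction shows that no member uses $v$.

Now suppose that some sentinel uses $v$, and let $j$ be the largest index of one who does. It pays at least $\ell_j+B/j>\gamma q_j$, again a contradiction.

Thus all sentinels use their relays. No output uses $h$, and by Lemma 2 no follower of $h$ does. Each member pays $M/(M+k)$, and would pay $B/k$ after the joint move. ∎

**Proof of Theorem 2.** The upper bound is in Theorem 1. For the lower bound, let $\gamma=1$, let $J$ be large, and put
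$$T=\lceil\ln J\rceil,\qquad B=(1+1/T)J.$$

Relay $j$ is a single cascade. Write $\mu=\lfloor J/j\rfloor$ and $N=T\mu+\mu-1$. The cascade has opening cost $N^2$, $T\mu-1$ residents and no passengers. Its only driver is sentinel $j$, at distance $0$. Its $\mu-1$ followers are the outputs.

The window of follower $r$ has length
$$\frac{N^2}{(T\mu+r-1)(T\mu+r)}>1.$$
Choose its distance $z$ to the hub so that $[z,z+1]$ lies in the window. By Lemma 2 we obtain a relay. Its range is given by
$$p_j=N,\qquad q_j=\frac{N^2}{T\mu}\le N+(1+1/T)(\mu-1).$$
Set $\ell_j=N-1$. Then $\ell_j+1=p_j$ and $q_j<\ell_j+(1+1/T)\mu\le\ell_j+B/j$, so (1) holds.

The total number of outputs satisfies $J(\ln J-2)\le D\le J\ln J$. Take
$$k=D-1,\qquad M=Tk,\qquad m=TM.$$
Condition (2) holds because $k<D$. Condition (3) holds because $J+k\le J(1+T)$ and $B\ge J$.

Lemma 4 and the relay property determine every agent's location, so the pure equilibrium is unique. In it, the members can improve by the factor
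$$\frac kJ\Bigl(1+\frac1T\Bigr)^{-2}\ge(\ln J-3)\Bigl(1-\frac2T\Bigr)\ge\ln J-5.$$
The game has $O(J\ln^3J)$ agents. Choosing $J=\Theta(n/\ln^3n)$ completes the proof. ∎

## 5 Approximate Pure Equilibria

The preceding example depends on very small relative gains. We now give a robust version, which shows that the dependence on $\epsilon$ in Theorem 1 is also optimal.

**Theorem 3.** *For all $n\ge2$ and $0<\epsilon\le1$,*
$$\alpha(n,\epsilon)=\Theta\bigl(\min\{\ln n,1/\epsilon\}\bigr),$$
*with absolute implied constants.*

We replace each single cascade by a binary tree of small cascades. Each level loses only a fraction $O(\epsilon)$ of the available price range, so we can afford a depth of order $1/\epsilon$.

**Lemma 5.** *Let $J\ge3$, $\eta=1/(48\ln J)$ and $\gamma=1+\eta$. For every $c\in[3,3J]$ there is a $\gamma$-relay with range $[1+c/3,\,1+c]$, with $O(c)$ agents, and with between $c/128$ and $c/3$ outputs.*

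*Proof.* Put $\theta=1-6\eta\ge7/8$. Build a tree of locations whose root has opening cost $c$. A location of cost $b$ is a leaf if its depth is even and $b<64$. Otherwise it has two children, of costs $3\theta b/4$ and $\theta b/4$.

Every non-root location is a child or grandchild of one with cost at least $64$. Since $64\theta^2/16\ge3$, all costs are at least $3$. In particular the tree is finite.

Each location is a cascade with one driver and no residents or passengers. The input drives the root, at distance $1$. Each tree edge is an agent whose options are its endpoints: it is a follower of the parent and the driver of the child. The edge to the more expensive child is follower $1$. Each leaf has a single follower, which is an output.

A location of cost $b$ is an option for at most three agents, so its quoted share always lies in $[b/3,b]$. This gives the stated range. The windows of its followers are
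$$(\gamma b/2,\ b/\gamma)\qquad\text{and}\qquad(\gamma b/3,\ b/(2\gamma)).$$
Since $1/\gamma\ge1-\eta$, their lengths are at least
$$(1-3\eta)b/2>\theta b/2\qquad\text{and}\qquad(1-5\eta)b/6>\theta b/6.$$

The quoted shares at the two children lie in $[\theta b/4,3\theta b/4]$ and $[\theta b/12,\theta b/4]$. Each of these intervals is shorter than the corresponding window and starts to its left. A suitable positive distance to the child therefore puts the follower's quote in its window.

At a leaf, the window has length greater than $3\theta/2>1$. A suitable distance to the hub puts the output's quote in that window.

Apply Lemma 2 inductively down the tree. At even depth, a location is used by its driver exactly when the input uses the root. At odd depth the opposite holds. All leaves have even depth, so the outputs behave as Definition 2 requires.

It remains to count the leaves. By construction,
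$$\sum_{\text{leaves }x}\beta_x\,\theta^{-\operatorname{depth}(x)}=c .$$
From $3\le\beta_x\le3J(3/4)^{\operatorname{depth}(x)}$ we get $\operatorname{depth}(x)\le4\ln J$. Hence
$$\theta^{\operatorname{depth}(x)}\ge1-24\eta\ln J=1/2.$$
Each summand thus lies between $3$ and $128$, which gives the number of outputs. The number of agents is linear in the number of leaves. ∎

**Proof of Theorem 3.** The upper bound follows from Theorem 1. For the lower bound, let $J$ be large, take $\eta$ and $\gamma$ as in Lemma 5, and put $T=\lceil\ln J\rceil$. Use that lemma with $c=3J/j$ for relay $j$. Then
$$\tfrac3{128}JH(J)\le D\le JH(J).$$
Set
$$B=5J,\qquad \ell_j=0,\qquad k=M=\lfloor D/2\rfloor,\qquad m=Tk.$$

Condition (1) holds because $p_j\ge2\ge\gamma^2$ and $\gamma q_j\le4\gamma J/j<B/j$. Condition (2) follows from
$$(\gamma^2-1)(T+2)k\le3\eta(\ln J+3)k<k\le D-k.$$
Condition (3) follows from $J+k\le2J(1+T)$ and $\gamma\le2$.

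By Lemma 4, every $\gamma$-equilibrium admits a coalition improving by $k/(10J)=\Omega(\ln J)$. The game has $O(J\ln^2J)$ agents, which is at most $J^2$ for large $J$.

Given $n$ and $\epsilon$, choose $J=\lfloor\min\{\sqrt n,e^{1/(48\epsilon)}\}\rfloor$. If $J$ exceeds a suitable absolute constant, the construction has at most $n$ agents and $\epsilon\le\eta$. Every $(1+\epsilon)$-equilibrium is then a $\gamma$-equilibrium, and the bound follows. Otherwise $\min\{\ln n,1/\epsilon\}=O(1)$, and $\alpha(n,\epsilon)\ge1$ suffices. ∎

## 6 Metric Networks

Define
$$\rho=\max_{y\ge1}\frac{y+1+\ln y}{y+1-\ln y}.$$
Equivalently, $\rho=(1+\kappa)/(1-\kappa)$, where $\kappa=\max_{y\ge1}\frac{\ln y}{y+1}=0.27846\ldots$ solves $\kappa e^{1+\kappa}=1$. Thus $7/4<\rho<1.772$.

**Theorem 4.** *Every metric game with positive weights has a $\rho$-strong profile. If the game is unweighted, this profile can be chosen to be an exact pure Nash equilibrium.*

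The harmonic loss in Rosenthal's potential comes from the large shares of a facility's first few users. We cap those shares. The caps are low enough that the potential detects every coalition with a large gain. The triangle inequality will show that no actual share exceeds its cap at a suitable minimizer, so individual incentives are preserved.

For $t>0$, put $\sigma_v(t)=\beta_v/\lceil t\rceil$ in an unweighted game, and $\sigma_v(t)=\beta_v/t$ otherwise. In both cases $\sigma_v$ is non-increasing and $\sigma_v(t)\le\beta_v/t$. Equality holds when $t$ is the weight of a non-empty set of agents. For $R,W\ge0$, define
$$f_v(R,W)=\int_0^W\min\{R,\sigma_v(t)\}\,dt,\qquad E_v(R,W)=RW-f_v(R,W).$$
The function $E_v$ is continuous and non-decreasing in both arguments. It vanishes at $R=0$, and it is unbounded in $R$ when $W>0$.

Write $C_v(S)=\sum_{i\in S}w_id(i,v)$. The *cap* $R_v$ is the largest $R$ such that
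$$E_v(R,W(S))\le2C_v(S)\qquad\text{for every set }S\text{ of agents}.\tag{4}$$
Suppose that $\beta_v>0$, $R\le R_v$ and $y=RW(S)/\beta_v\ge1$. Integrating $\min\{R,\beta_v/t\}$ and applying (4) gives
$$f_v(R,W(S))\le\beta_v(1+\ln y),\qquad C_v(S)\ge\frac{\beta_v}2(y-1-\ln y).\tag{5}$$

For $\delta>0$, let $s$ minimize
$$\Psi_\delta(s)=\sum_iw_id(i,s_i)+\sum_vf_v(R_v+\delta,W_s(v)).$$
For a used location $x$, put $\mu_x=\min\{R_x+\delta,\ \beta_x/W_s(x)\}$. The integrand at $x$ is at least $\mu_x$ up to $W_s(x)$, and at most $\mu_x$ afterwards. Moving a set $S$ of agents from other locations to $v$ cannot lower the potential, so
$$\sum_{i\in S}w_i\bigl(d(i,s_i)+\mu_{s_i}\bigr)\le C_v(S)+\int_{W_s(v)}^{W_s(v)+W(S)}\min\{R_v+\delta,\sigma_v(t)\}\,dt.\tag{6}$$

**Lemma 6.** *In a metric game, every location $v$ used by a minimizer $s$ of $\Psi_\delta$ satisfies $\beta_v/W_s(v)\le R_v+\delta$.*

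*Proof.* Suppose not. Put $R=R_v+\delta$, and let $U$ be the set of users of $v$. Then $\mu_v=R$ and $f_v(R,W(U))=RW(U)$.

Fix $j\in U$ and take any $i\notin U$. Apply (6) to the move of $j$ to $s_i$, and then use the triangle inequality:
$$d(j,v)+R\le d(j,s_i)+\mu_{s_i}\le d(j,v)+d(i,v)+d(i,s_i)+\mu_{s_i}.$$
Hence $d(i,s_i)+\mu_{s_i}\ge R-d(i,v)$.

Now take any set $S$ of agents, and apply (6) to the move of $S\setminus U$ to $v$. We obtain
$$RW(S\setminus U)-C_v(S\setminus U)\le C_v(S\setminus U)+f_v(R,W(S\cup U))-RW(U).$$
It follows that
$$E_v(R,W(S))\le E_v(R,W(S\cup U))\le2C_v(S).$$
Thus $R>R_v$ satisfies (4), contradicting the definition of $R_v$. ∎

**Proof of Theorem 4.** There are finitely many profiles, so some profile $s$ minimizes $\Psi_\delta$ along a sequence $\delta\to0$. By Lemma 6, the left side of (6) equals $\sum_{i\in S}c_i(s)$.

Pass to the limit. Every used location $v$ has share at most $R_v$. For every $v$ and every non-empty set $S$ of agents not using $v$,
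$$\sum_{i\in S}c_i(s)\le C+G,\qquad G=\int_{W_0}^{W_0+W}\min\{R_v,\sigma_v(t)\}\,dt,\tag{7}$$
where $C=C_v(S)$, $W=W(S)$ and $W_0=W_s(v)$.

For a single unweighted agent, $G\le\beta_v/(W_0+1)$. Hence $s$ is an exact pure equilibrium in the unweighted case.

Write $\beta=\beta_v$. By (7) and Lemma 1, it remains to prove
$$C+G\le\rho\Bigl(C+\frac{\beta W}{W_0+W}\Bigr).\tag{8}$$
This is immediate if $\beta=0$, so assume $\beta>0$.

*Case 1: $W_0=0$.* Put $y=R_vW/\beta$. If $y\le1$, then $G\le\beta$ and (8) holds. Otherwise, (5) gives
$$\frac{C+G}{C+\beta}\le1+\frac{\beta\ln y}{C+\beta}\le1+\frac{2\ln y}{y+1-\ln y}\le\rho .$$

*Case 2: $W_0>0$.* Put $y=W/W_0$, so that $G\le\beta\ln(1+y)$. The function $(1+y)\ln(1+y)/y$ is increasing and equals $\frac32\ln3<\frac74$ at $y=2$. This proves (8) for $y\le2$.

For $y\ge2$, apply (5) with $R=\beta/W_0\le R_v$. Since $\rho>7/4$, it suffices to show
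$$\frac38(y-1-\ln y)+\frac74\cdot\frac y{1+y}-\ln(1+y)\ge0 .$$
This holds at $y=2$. With $z=1/(1+y)$, the derivative of the left side is
$$\frac38\Bigl(1-\frac1y\Bigr)-\Bigl(z-\frac74z^2\Bigr)\ge\frac3{16}-\frac17>0.$$
This proves (8) in all cases. ∎

### 6.1 A Lower Bound on Metric Networks

**Theorem 5.** *For every $1\le\alpha<3/2$ there is an unweighted metric game with no $(1,\alpha)$-equilibrium.*

*Proof.* Fix a large integer $g$, and create a location $v$ of opening cost $2(g+1)^2$. For each $t=1,\dots,g$, put $F_t=2t/(g+t)\in(0,1]$ and create the following *class* of agents and locations.

- A hub $h_t$ has opening cost $g^2F_t$. It has $g^2$ residents, who reside at $h_t$.
- There are $g$ members. Their options are $v$, at distance $1$, and $h_t$, at distance $3-F_t$.
- There are $g+1$ sentinels. Each has the option $v$, at distance $1$, and its own *home*, at distance $3-F_t$. A home has opening cost $2F_t$.
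- Each sentinel has a *courier*. Its options are that sentinel's home, at distance $10$, and $h_t$, at distance $10+F_t$.
- The hub is a cascade for $\gamma=1$, with the couriers as drivers and the members as passengers. It has $g^3$ followers at distance $10$. Each follower's other option is its own node, whose opening cost lies in its window.

These windows are non-empty because there are more drivers than passengers.

Each non-resident has a node of its own. The nodes of members, sentinels and couriers have opening cost $20n$, so any user of one pays at least $20$. Join agents to their options by edges of the stated lengths, and take the shortest-path metric. Each stated edge is a shortest path.

Suppose that $s$ is a $(1,\alpha)$-equilibrium.

*All agents use options.* A resident away from its hub pays more than $3$. If all absent residents of a hub return together, each pays at most $1$. Hence all residents use their hubs.

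A member or sentinel now has a quote of at most $4$ at its hub or home, and would pay more than $4$ at any non-option. A courier or follower has an option with quote at most $12$, and would pay at least $13$ at any non-option. This proves the claim.

A courier's quote at its hub always lies in $(10+F_t,\,10+2F_t)$. Each home is therefore a cascade, with the sentinel as driver and the courier as follower. Lemma 2 applies to both homes and hubs.

*The location $v$ is unused.* Otherwise, let $\sigma$ be its share.

Suppose first that a member uses $v$, and let $t$ be the largest class containing such a member. Its quote at the hub is below $3$, so $1+\sigma<3$. A sentinel at home pays at least $3$, so all sentinels use $v$. By Lemma 2, all couriers and all hub followers then use their hubs. The member's equilibrium condition gives
$$\sigma\le2-F_t+\frac1g=\frac{2g}{g+t}+\frac1g .$$
At most $g(g+1)+gt$ agents use $v$. Consequently
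$$\beta_v\le g(g+t+1)\Bigl(\frac{2g}{g+t}+\frac1g\Bigr)<2g^2+4g+1<\beta_v,$$
a contradiction.

Suppose instead that only sentinels use $v$, and let $t$ be the smallest class containing one who does. Then
$$\sigma\le2+F_t\le\frac{2(g+1+t)}{g+1}.$$
At most $(g+1)(g+1-t)$ agents use $v$. This gives $\beta_v\le2((g+1)^2-t^2)<\beta_v$, again a contradiction.

*A coalition blocks $s$.* Since $v$ is unused, all sentinels are at home. By Lemma 2 their couriers are with them, and no follower uses a hub. Each sentinel pays $3$, and each member of class $t$ pays $3-F_t/(g+1)>3-1/g$.

If all $g(2g+1)$ sentinels and members move to $v$, each pays
$$1+\frac{2(g+1)^2}{g(2g+1)}=2+O(1/g).$$
Each improves by a factor at least $3/2-O(1/g)$, which exceeds $\alpha$ for large $g$. ∎

## 7 Open Problems

The best factor for exact pure equilibria of unweighted metric games remains somewhere in $[3/2,\rho]$. Inequality (8) bounds the total gain of the agents moving to one location. It does not use the requirement that each of them must gain, so the upper bound may be improvable.

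On general networks, the leading constant in Theorem 3 is open. We also do not know whether the $(1+\epsilon,O(1/\epsilon))$-equilibria of Theorem 1 can be found in polynomial time for every fixed $\epsilon$.
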